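\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\reg}{\mathsf{Reg}}
\newcommand{\EB}{E_{\mathrm{B}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\uD}{\underline{D}}
\newcommand{\uF}{\underline{F}}
\newcommand{\uQ}{\underline{Q}}
\newcommand{\du}{\,\mathrm{d}u}

\title{Combinatorial Multi-Armed Bandit with General Reward Functions:\\
A Short Proof without Uniform Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Chen, Hu, Li, Li, Liu and Lu on combinatorial bandits with general reward functions. The theorem says that their \emph{stochastically dominant confidence bound (SDCB)} algorithm has $O(\log T)$ distribution-dependent and $O(\sqrt{T\log T})$ distribution-independent regret in $T$ rounds. Existing arguments first show that each empirical distribution function is accurate at all points simultaneously. We show that this step can be dropped. After a coupling, each arm needs to be accurate only at one random quantile level that is independent of the data, so Hoeffding's inequality for coin flips suffices. Both regret bounds then follow from a single inequality. The algorithm and the assumptions are unchanged, and the leading constants fall from $2136$ and $93$ to $27$ and $6$.
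\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit (MAB) problem, a player repeatedly chooses among $m$ arms whose outcome distributions she does not know. Her \emph{regret} is the expected reward she loses by not knowing them. The usual way to keep it small is to act on optimistic estimates of the arms' means~\cite{auer}. Combinatorial multi-armed bandit (CMAB) lets her choose a set of arms, called a super arm, and shows her the outcome of each member~\cite{cmab,kveton}.

Estimating means is not enough when the reward is, say, the largest of the selected outcomes or a nonlinear utility of their sum. Chen et al.~\cite{sdcb} designed the algorithm \texttt{SDCB} for such problems. It lowers the empirical cumulative distribution function (CDF) of every arm by a confidence radius and hands the resulting distributions to an offline oracle. Their main theorem~\cite[Theorem~1]{sdcb} bounds its regret for every bounded monotone reward function of independent arms.

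Their proof has three parts. First, the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality with Massart's sharp constant~\cite{dkw,massart} gives an event on which all empirical CDFs are uniformly accurate. Second, a stochastic dominance argument and a computation of $L_1$ distances turn this accuracy into a bound on the regret of one round. Third, the rounds are added up by the method of Kveton et al.~\cite{kveton}, which uses an infinite family of events and two tuned numerical sequences.

In this paper, we couple the distributions \emph{before} applying any concentration inequality. We generate the true and the optimistic outcome of an arm from the same uniform random variable. A monotone reward can then move in the wrong direction only if some pair of coupled outcomes is in the wrong order. The uniform variable is independent of the observations, so the probability of a wrong order is controlled by a binomial tail. We never need to know whether the optimistic distribution really dominates the true one.

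In summary, we obtain: (a) a complete proof of the theorem in about two pages, whose only external ingredient beyond basic probability is Hoeffding's inequality; (b) one argument for discrete, continuous and mixed outcome distributions; and (c) smaller constants in every term of both bounds.

\paragraph{Related Work.}
The closest earlier simplification is due to Wang and Chen~\cite[Appendix~B.2]{wang}. For rewards determined by the means, they replace the counting of~\cite{kveton} by \emph{reverse amortization}, which charges the regret of a round to the arms whose counters are below certain thresholds. This device carries over to \texttt{SDCB}. Combined with the first two parts of~\cite{sdcb}, it gives the simplest earlier proof that we know how to assemble. That proof still rests on the DKW inequality, for which even the short proof of Reeve~\cite{reeve} requires a reverse martingale, a maximal inequality and a technical analytic lemma.

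Agarwal et al.~\cite{agarwal} extend the approach of \texttt{SDCB} to adaptive policies, using the DKW inequality and stability bounds in the total variation and Kolmogorov--Smirnov distances. Hu and Ghuge~\cite{hu}, Zhuo and Nagarajan~\cite{zhuo}, and Harada et al.~\cite{harada} obtain $\tilde O(\sqrt{mT})$ regret for broad classes of such problems. Their algorithms use different, variance-sensitive confidence bounds, and their analyses also rely on uniform concentration.

Several of our ingredients are known. Quantile coupling is classical, and so is the use of Hoeffding's inequality at a fixed quantile (see~\cite{torossian} for a bandit application). The optimistic distribution is compared with a shifted copy of the true one already in~\cite{sdcb}, and later in~\cite{guo,hu,zhuo}; our shift modulo~$1$ is a coupling version of that comparison. Our last step bounds the regret in terms of itself. This is the \emph{self-bounding} technique of~\cite{gaillard,wei,tsallis}, used for semi-bandits in~\cite{zimmert}, and it can also be read as reverse amortization performed once for the whole horizon. What we have not seen before is the use of the coupling to remove uniform concentration from the analysis.

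\section{Setup and Notation}

\paragraph{Problem Formulation.}
We work in the model of~\cite{sdcb}. The arms are $[m]=\{1,\ldots,m\}$, and the super arms form a family $\calF\subseteq 2^{[m]}$ that covers $[m]$. Put $K=\max_{S\in\calF}|S|$. In round $t$ the player picks $S_t\in\calF$, and a fresh outcome vector $X^{(t)}$ is drawn from an unknown distribution $D$ on $[0,1]^m$. She sees $X^{(t)}_i$ for $i\in S_t$ and earns $R(X^{(t)},S_t)$. Here $R(x,S)$ is a measurable function of the coordinates $(x_i)_{i\in S}$ alone.

For a distribution $P$ on $[0,1]^m$ write $r_P(S)=\E_{X\sim P}[R(X,S)]$, and let $S^*$ maximize $r_D$ over $\calF$. Given $0<\alpha\le1$, the \emph{$\alpha$-approximation regret} is
\[
\reg_{D,\alpha}(T)=\sum_{t=1}^T\E\bigl[\alpha\, r_D(S^*)-r_D(S_t)\bigr].
\]

\paragraph{Assumptions.}
We use the same three hypotheses as~\cite[Theorem~1]{sdcb}.

\begin{assumption}[Independence]\label{as:ind}
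$D$ is a product distribution $D_1\times\cdots\times D_m$.
\end{assumption}

\begin{assumption}[Boundedness]\label{as:bdd}
$R$ takes values in $[0,M]$, where $M>0$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{as:mon}
For each $S\in\calF$, the function $R(\cdot,S)$ is nondecreasing in every coordinate.
\end{assumption}

\paragraph{Computation Oracle.}
The player has a procedure $\mathsf{Oracle}$ that accepts a product $P$ of finitely supported distributions and returns some $S\in\calF$ with $r_P(S)\ge\alpha\max_{S'\in\calF}r_P(S')$.

\section{SDCB Algorithm}\label{sec:alg}

Algorithm~\ref{alg:sdcb} restates \texttt{SDCB}. We write $T_{i,t-1}$ for the number of outcomes of arm $i$ seen before round $t$. Note that $1\le T_{i,t-1}\le t-1$ whenever $t>m$.

\begin{algorithm}[ht]
\caption{\texttt{SDCB} (Chen et al.~\cite{sdcb})}\label{alg:sdcb}
\begin{algorithmic}[1]
\STATE In each round $t=1,\ldots,m$, play some $S_t\in\calF$ with $t\in S_t$
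\FOR{$t=m+1,m+2,\ldots$}
\FOR{$i\in[m]$}
\STATE $\hat F_i\leftarrow$ the empirical CDF of the $T_{i,t-1}$ outcomes seen from arm $i$
\STATE $c_{i,t}\leftarrow\sqrt{3\ln t/(2T_{i,t-1})}$
\STATE \label{line:cdf} $\uD_i\leftarrow$ the distribution on $[0,1]$ whose CDF on $[0,1)$ is $\uF_i=\max\{\hat F_i-c_{i,t},0\}$
\ENDFOR
\STATE Play $S_t\leftarrow\mathsf{Oracle}(\uD)$ for $\uD=\uD_1\times\cdots\times\uD_m$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Regret Bounds.}
The gap of a super arm is $\Delta_S=\max\{\alpha\,r_D(S^*)-r_D(S),0\}$, which is at most $\alpha M$. A super arm with a positive gap is \emph{bad}. Let $\EB$ be the union of the bad super arms, and for $i\in\EB$ let $\Delta_{i,\min}$ be the least gap of a bad super arm containing $i$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:ind}--\ref{as:mon}, for every $T\ge1$, \texttt{SDCB} satisfies the distribution-dependent bound
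\[
\reg_{D,\alpha}(T)\le M^2K\sum_{i\in\EB}\frac{27}{\Delta_{i,\min}}\ln T+\alpha M(m+2)
\]
and the distribution-independent bound
\[
\reg_{D,\alpha}(T)\le 6M\sqrt{mKT\ln T}+\alpha M(m+2).
\]
\end{theorem}

Theorem~1 of~\cite{sdcb} is the same statement with $2136$ in place of $27$, with $93$ in place of $6$, and with $(\pi^2/3+1)m$ in place of $m+2$. Since $m+2\le 3m$, it follows term by term.

We prove Theorem~\ref{thm:main} in Appendix~\ref{app}. The idea is that the quantile of $\uD_i$ at level $u$ is the empirical quantile at level $u+c_{i,t}$. For any fixed $u$, it is therefore likely to lie between the true quantiles at levels $u$ and $u+2c_{i,t}$. Now take $u$ uniformly at random. The lower end is a sample from $D_i$. So is the upper end if we reduce its level modulo~$1$, and this reduction matters with probability at most $2c_{i,t}$. Thus an optimistic outcome is usually squeezed between two true outcomes. The lower one shows that $S^*$ is not undervalued, and the upper one shows that $S_t$ is not much overvalued.

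\paragraph{Comparison with Previous Proofs.}
Both the original proof and its shortening by reverse amortization need a uniform confidence band and a separate treatment of the rounds in which the band fails. They also need a comparison lemma for product distributions (Lemmas~1 and~3 of~\cite{sdcb}, stated there for a finitely supported reference distribution). Here a binomial tail bound and one coupling do all of this work, with no supremum or grid over the outcome space. In the counting step we use no sampling thresholds, no ordering of gaps, and no division into small and large gaps.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{1pt}

\bibitem{agarwal}
Arpit Agarwal, Rohan Ghuge, Viswanath Nagarajan, and Zhengjia Zhuo.
Semi-bandit learning for monotone stochastic optimization. arXiv:2312.15427.

\bibitem{auer}
Peter Auer, Nicol\`o Cesa-Bianchi, and Paul Fischer.
Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 47:235--256, 2002.

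\bibitem{sdcb}
Wei Chen, Wei Hu, Fu Li, Jian Li, Yu Liu, and Pinyan Lu.
Combinatorial multi-armed bandit with general reward functions. In \emph{NIPS}, 2016. arXiv:1610.06603.

\bibitem{cmab}
Wei Chen, Yajun Wang, Yang Yuan, and Qinshi Wang.
Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. \emph{Journal of Machine Learning Research}, 17(50):1--33, 2016.

\bibitem{dkw}
Aryeh Dvoretzky, Jack Kiefer, and Jacob Wolfowitz.
Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. \emph{Annals of Mathematical Statistics}, 27(3):642--669, 1956.

\bibitem{gaillard}
Pierre Gaillard, Gilles Stoltz, and Tim van Erven.
A second-order bound with excess losses. In \emph{COLT}, 2014.

\bibitem{guo}
Chenghao Guo, Zhiyi Huang, Zhihao Gavin Tang, and Xinzhi Zhang.
Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. In \emph{COLT}, 2021.

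\bibitem{harada}
Tsubasa Harada, Yasushi Kawase, and Hanna Sumita.
Beyond monotonicity: Stochastic online optimization under semi-bandit feedback. arXiv:2611.02739, 2026.

\bibitem{hoeffding}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{hu}
Tao Hu and Rohan Ghuge.
Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320, 2026.

\bibitem{kveton}
Branislav Kveton, Zheng Wen, Azin Ashkan, and Csaba Szepesv\'ari.
Tight regret bounds for stochastic combinatorial semi-bandits. In \emph{AISTATS}, pages 535--543, 2015.

\bibitem{massart}
Pascal Massart.
The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18(3):1269--1283, 1990.

\bibitem{reeve}
Henry W. J. Reeve.
A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.

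\bibitem{torossian}
L\'eonard Torossian, Aur\'elien Garivier, and Victor Picheny.
$\mathcal X$-armed bandits: Optimizing quantiles, CVaR and other risks. arXiv:1904.08205, 2019.

\bibitem{wang}
Qinshi Wang and Wei Chen.
Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. In \emph{NIPS}, 2017. arXiv:1703.01610.

\bibitem{wei}
Chen-Yu Wei and Haipeng Luo.
More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem{zhuo}
Zhengjia Zhuo and Viswanath Nagarajan.
Near-optimal regret for semi-bandit learning of monotone stochastic problems. arXiv:2610.24446, 2026.

\bibitem{zimmert}
Julian Zimmert, Haipeng Luo, and Chen-Yu Wei.
Beating stochastic and adversarial semi-bandits optimally and simultaneously. In \emph{ICML}, 2019.

\bibitem{tsallis}
Julian Zimmert and Yevgeny Seldin.
Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. \emph{Journal of Machine Learning Research}, 22(28):1--49, 2021.

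\end{thebibliography}
}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:main}}\label{app}

Sections~\ref{app:quantile} and~\ref{app:hoeffding} recall two standard tools. Section~\ref{app:lemmas} bounds the regret of one round, and Section~\ref{app:finish} adds up the rounds.

\subsection{Quantile Functions}\label{app:quantile}

Let $P$ be a distribution on $[0,1]$ with CDF $F$. Its quantile function is $Q(u)=\min\{x\in[0,1]: F(x)\ge u\}$ for $0<u\le1$, and we set $Q(u)=1$ for $u>1$. Since $F$ is nondecreasing and right-continuous,
\begin{equation}\label{eq:quantile}
Q(u)\le x\iff F(x)\ge u\qquad(u>0,\ 0\le x<1).
\end{equation}
In particular, $Q(U)\sim P$ when $U$ is uniform on $(0,1]$.

\subsection{Hoeffding's Inequality}\label{app:hoeffding}

\begin{lemma}[Hoeffding~\cite{hoeffding}]\label{lem:hoeffding}
Let $\hat\theta$ be the fraction of successes in $n$ independent trials with success probability $\theta$. For $c>0$, each of the events $\hat\theta\ge\theta+c$ and $\hat\theta\le\theta-c$ has probability at most $e^{-2nc^2}$.
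\end{lemma}

As usual, we imagine that each arm $i$ has its own infinite i.i.d.\ list of outcomes from $D_i$, drawn in advance, and that playing the arm reveals the next entry. This leaves the law of the run unchanged. The ``first $n$ outcomes'' of an arm are the first $n$ entries of its list.

\subsection{Technical Lemmas}\label{app:lemmas}

Fix a round $t>m$. Let $F_i$ and $Q_i$ be the CDF and the quantile function of $D_i$, and let $\uQ_i$ be the quantile function of the distribution $\uD_i$ built in this round. Define the random variables
\[
p_{i,t}=\int_0^1\ind\bigl\{\uQ_i(u)<Q_i(u)\bigr\}\du,
\qquad
q_{i,t}=\int_0^1\ind\bigl\{\uQ_i(u)>Q_i(u+2c_{i,t})\bigr\}\du .
\]
They are the fractions of levels at which $\uQ_i$ is too low and too high.

\begin{lemma}\label{lem:levels}
For every arm $i$, we have $\E[p_{i,t}]\le t^{-2}$ and $\E[q_{i,t}]\le t^{-2}$.
\end{lemma}

\begin{proof}
By Fubini's theorem, it suffices to fix $u\in(0,1]$ and show that each event under the integral signs has probability at most $t^{-2}$. By \eqref{eq:quantile} and line~\ref{line:cdf} of the algorithm,
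\begin{equation}\label{eq:empirical}
\uQ_i(u)\le x\iff\hat F_i(x)\ge u+c_{i,t}\qquad(0\le x<1).
\end{equation}
Fix $n\in[t-1]$, and define the nonrandom numbers $c=\sqrt{3\ln t/(2n)}$, $y=Q_i(u)$ and $z=Q_i(u+2c)$.
\begin{itemize}
\item Suppose $T_{i,t-1}=n$ and $\uQ_i(u)<y$. By \eqref{eq:empirical} with $x=\uQ_i(u)$, a fraction at least $u+c$ of the first $n$ outcomes are less than $y$. But an outcome is less than $y$ with probability at most $u$, since $F_i<u$ on $[0,y)$.
\item Suppose $T_{i,t-1}=n$ and $\uQ_i(u)>z$, so that $z<1$. By \eqref{eq:empirical} with $x=z$, a fraction less than $u+c$ of the first $n$ outcomes are at most $z$. But an outcome is at most $z$ with probability $F_i(z)\ge u+2c$, by \eqref{eq:quantile}.
\end{itemize}
By Lemma~\ref{lem:hoeffding}, each of these two situations has probability at most $e^{-2nc^2}=t^{-3}$. Summing over $n$ proves the lemma.
\end{proof}

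\begin{lemma}\label{lem:round}
The super arm played in round $t$ always satisfies
\[
\Delta_{S_t}\le\alpha M\sum_{i\in S^*}p_{i,t}+M\sum_{i\in S_t}(2c_{i,t}+q_{i,t}).
\]
\end{lemma}

\begin{proof}
Fix the run up to and including the choice of $S_t$. Draw new independent variables $U_1,\ldots,U_m$, uniform on $(0,1]$. Let $V_i\in(0,1]$ equal $U_i+2c_{i,t}$ modulo~$1$, so that $V_1,\ldots,V_m$ are also independent and uniform. Put
\[
X_i=Q_i(U_i),\qquad Y_i=\uQ_i(U_i),\qquad Z_i=Q_i(V_i).
\]
Then $Y\sim\uD$, and by Assumption~\ref{as:ind} both $X$ and $Z$ have distribution $D$. We have $\Pr[X_i>Y_i]=p_{i,t}$. Also $\Pr[Y_i>Z_i]\le2c_{i,t}+q_{i,t}$, because $V_i=U_i+2c_{i,t}$ except with probability at most $2c_{i,t}$.

Assumptions~\ref{as:bdd} and~\ref{as:mon} give $R(x,S)-R(x',S)\le M\sum_{i\in S}\ind\{x_i>x_i'\}$ for all $x$, $x'$ and $S$. Apply this to $(X,Y,S^*)$ and to $(Y,Z,S_t)$, and take expectations:
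\[
r_D(S^*)-r_{\uD}(S^*)\le M\sum_{i\in S^*}p_{i,t},
\qquad
r_{\uD}(S_t)-r_D(S_t)\le M\sum_{i\in S_t}(2c_{i,t}+q_{i,t}).
\]
Add $\alpha$ times the first inequality to the second, and use the oracle's guarantee $r_{\uD}(S_t)\ge\alpha\,r_{\uD}(S^*)$. This gives the stated bound for $\alpha\,r_D(S^*)-r_D(S_t)$. The bound is nonnegative, so it holds for $\Delta_{S_t}$ as well.
\end{proof}

\subsection{Finishing the Proof of Theorem~\ref{thm:main}}\label{app:finish}

The first $m$ rounds cost at most $\alpha Mm$, so we may assume $T>m$, and hence $T\ge2$. Let $B$ be the set of rounds $t\in\{m+1,\ldots,T\}$ in which $S_t$ is bad, and let $G=\sum_{t\in B}\Delta_{S_t}$. Then
\[
\reg_{D,\alpha}(T)\le\alpha Mm+\E[G].
\]
For $i\in\EB$, let $N_i$ be the number of rounds in $B$ in which arm $i$ is played. Each $t\in B$ involves at most $K$ arms, and each of them has $\Delta_{i,\min}\le\Delta_{S_t}$. Therefore
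\begin{equation}\label{eq:counts}
\sum_{i\in\EB}N_i\le KT,\qquad\sum_{i\in\EB}N_i\Delta_{i,\min}\le KG .
\end{equation}

In the $N_i$ rounds just counted, the values of $T_{i,t-1}$ are distinct positive integers. So the sum of $2c_{i,t}$ over these rounds is at most $\sqrt{6\ln T}\sum_{n=1}^{N_i}n^{-1/2}\le\sqrt{24N_i\ln T}$. Summing Lemma~\ref{lem:round} over $t\in B$ now gives
\begin{equation}\label{eq:master}
G\le M\sum_{i\in\EB}\sqrt{24N_i\ln T}+M\xi,
\qquad\text{where}\quad
\xi=\sum_{t=m+1}^T\Bigl(\alpha\sum_{i\in S^*}p_{i,t}+\sum_{i\in\EB}q_{i,t}\Bigr).
\end{equation}
By Lemma~\ref{lem:levels} and $\sum_{t>m}t^{-2}\le1/m$, we have $\E[\xi]\le\alpha+|\EB|/m$.

For the distribution-dependent bound, the AM--GM inequality gives
\[
M\sqrt{24N_i\ln T}\le\frac{N_i\Delta_{i,\min}}{2K}+\frac{12M^2K\ln T}{\Delta_{i,\min}} .
\]
By \eqref{eq:counts}, the first terms on the right add up to at most $G/2$. Substituting in \eqref{eq:master}, solving for $G$ and taking expectations, we get
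\[
\E[G]\le\sum_{i\in\EB}\Bigl(\frac{24M^2K\ln T}{\Delta_{i,\min}}+\frac{2M}{m}\Bigr)+2\alpha M
\le\sum_{i\in\EB}\frac{27M^2K\ln T}{\Delta_{i,\min}}+2\alpha M,
\]
where the last step uses $\Delta_{i,\min}\le M$ and $2\le3\ln T$.

For the distribution-independent bound, the Cauchy--Schwarz inequality and \eqref{eq:counts} give $\sum_{i\in\EB}\sqrt{N_i}\le\sqrt{mKT}$. Hence \eqref{eq:master} yields
\[
\E[G]\le M\sqrt{24\,mKT\ln T}+M+\alpha M\le6M\sqrt{mKT\ln T}+\alpha M,
\]
since $\sqrt{24}<5$ and $T\ln T\ge1$. Adding $\alpha Mm$ to the two estimates of $\E[G]$ proves the theorem. \qed

\end{document}
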